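# The Worst-Case Hessian Norm of ConvNets: Exact Order and Sharp Constant

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The Hessian norm measures the local curvature of a loss landscape. Meshkov, Kiselev and Grabovoy estimated it for ReLU convolutional networks with bounded weights and cross-entropy loss. We determine the worst case of the quantity they bound. For a 2D network with $L$ hidden layers, an even number $C$ of channels, $k\times k$ kernels, weights bounded by $w$ and unit input norm, it is asymptotic to $\left(\frac12+\frac1C\right)\frac{3k^2}{\pi(k^2-1)}\,(Ck^2w)^{2L}/L$ whenever $Ck^2w>1$. Thus the image size drops out, and the factor $L+1$ of layerwise estimates becomes $1/L$. The same formula holds for the full Hessian. For classifiers with arbitrary depth, kernel sizes and weight scale, and hidden widths at least two, we find the worst case up to absolute constants. The general upper bound needs only Frobenius norms of the kernels, and it extends to strides, padding and pooling.**

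## I. Introduction

Curvature bounds are used to estimate how a loss landscape changes when an object is added to the sample [1]–[3]. Consider a $D$-dimensional convolutional network, $D\in\{1,2\}$, with $L+1$ layers, at most $C$ channels, kernel side at most $k$, weights bounded by $w$, and $d$ spatial positions. The main theorems of Meshkov, Kiselev and Grabovoy [1] bound its outer-product Hessian by

$$\|\mathbf H_O\|\le\sqrt2\,\|x\|^2q^2(L+1)(C^2k^Dw^2d)^L, \tag{1}$$

where $q^2=d^2$ for $D=1$ and $q^2=C^2k^2d$ for $D=2$. Those authors note that (1) is far above the actual norm, and suggest that it may still reflect the dependence on the architecture.

Standard tools remove part of the excess. A convolution with kernel $V$ has operator norm at most $k^{D/2}\|V\|_F$, and the Hessian of the loss in the logits has norm at most $1/2$. Adding up the layers gives

$$\|\mathbf H_O\|\le\tfrac12\|x\|^2k^D(L+1)\lambda^{2L},\qquad \lambda:=Ck^Dw. \tag{2}$$

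We regard (2) as known and take it as the estimate to beat.

We show that adding up the layers gives the wrong order. Many layers can reinforce one another only along directions that rescale the kernels. Such directions multiply the logits by a common factor, and the curvature of cross-entropy under this operation stays bounded however large the logits are. All remaining directions together contribute no more than two layers can.

The paper makes three contributions.

- We prove an upper bound whose leading term has a maximum over layers in place of a sum, under weaker hypotheses than those of [1] (Theorem 1).
- We determine the worst-case norm, up to absolute constants, at every depth and weight scale (Theorem 2).
- We find the sharp constant for deep networks of constant even width. For $\lambda>1$ the true order is $L^{-D/2}\lambda^{2L}$, which is smaller than (2) by a factor of order $k^DL^{1+D/2}$ (Theorem 3).

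## II. Related Work

**Hessian norms and landscape convergence.** Kiselev and Grabovoy [2] treat fully connected networks. Paper [1], the closest to ours, extends their approach through the Toeplitz representation of [4]. The later work [3] studies stabilization along the top curvature directions. Roulet and Harchaoui [5] propagate smoothness constants layer by layer. For deep linear networks with squared loss, [6] bounds the top eigenvalue by a sum over layers, and shows that the depth factor is attained for balanced weights and whitened inputs. We know of no earlier matching upper and lower bounds for the problem of [1].

**Norms of convolutional networks.** Long and Sedghi [7] prove parameter Lipschitz estimates that do not depend on the image size. Galanti et al. [8] bound Rademacher complexity through kernel norms instead of norms of Toeplitz matrices. We also use kernel norms, together with the standard path expansion of a ReLU network [9].

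**Rescaling and cross-entropy.** The effect of rescaling on the logits is Euler's identity, which underlies the Fisher–Rao norm [10]. Granziol [11] observes that growing weights can flatten the cross-entropy loss. Two auxiliary facts are known, and we include their short proofs: the $O(\log^2K)$ bound on the variance of log-probabilities (see [12]), and the comparison of norms of a log-concave sequence (see [13]). The splitting in Lemma 2 is in the spirit of Finner's inequality [14].

## III. Preliminaries

### A. General notation

The norm of a vector, kernel or tensor is the Euclidean norm of its entries. The norm of a Hessian is the spectral norm. Logarithms are natural.

Let $L\ge1$ and $N=L+1$. Layer $l$ has a kernel $W_l(c,c',t)$ with $c\le C_l$ and $c'\le C_{l-1}$. The offset $t$ ranges over a box in $\mathbb Z^D$ with $\kappa_l$ points and lowest corner $0$. As in [1], the stride is one and there are no biases and no padding:

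$$z^{(l)}(c,u)=\sum_{c',t}W_l(c,c',t)\,x^{(l-1)}(c',u+t),\qquad x^{(l)}=\max\{z^{(l)},0\},\qquad x^{(0)}=x.$$

The logits are $z=z^{(N)}\in\mathbb R^K$, $K\ge2$. A class is a pair $(c,u)$ of an output channel and an output position. In the usual classifier there is one output position and $K=C_N$.

We write $W_N[c]=W_N(c,\cdot,\cdot)$ for an output filter, $\theta=(W_1,\dots,W_N)$ for the parameters, and $p=\operatorname{softmax}(z)$. The loss $\ell$ is cross-entropy.

### B. Assumptions

**Assumption 1.** *For positive constants $R,B_1,\dots,B_N$ we have $\|x\|\le R$, $\|W_l\|\le B_l$ for $l\le L$, and $\|W_N[c]\|\le B_N$ for all $c$.*

**Assumption 2.** *We have $\|x\|\le R$, and all weights lie in $[-w,w]$, where $R,w>0$.*

Assumption 2 is the one made in [1]. It implies Assumption 1 with

$$B_l^2=w^2C_lC_{l-1}\kappa_l\quad(l\le L),\qquad B_N^2=w^2C_L\kappa_N.$$

We use these values whenever Assumption 2 is invoked. Under either assumption, put

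$$a_l=\frac1{B_l^2}\ \ (l\le L),\qquad a_N=\frac1{2B_N^2},\qquad A=\sum_{l\le L}a_l,\qquad b=\max_{l\text{ odd}}a_l+\max_{l\text{ even}}a_l,$$

where the maxima run over $1\le l\le N$.

### C. Outer-product Hessian

Following [1], we differentiate with the gates $\mathbf 1\{z^{(l)}>0\}$ held fixed. We call $\theta$ *regular* for $x$ if the gates are constant near $\theta$. At such points these derivatives are the ordinary ones.

With $J=\partial z/\partial\theta$ and one-hot label $\mathbf y$, the Hessian is $\mathbf H=\mathbf H_O+\mathbf H_F$, where

$$\mathbf H_O=J^\top(\operatorname{diag}p-pp^\top)J,\qquad \mathbf H_F=\sum_\alpha(p_\alpha-\mathbf y_\alpha)\nabla^2_\theta z_\alpha .$$

Viewing a vector in $\mathbb R^K$ as a function of a class drawn from $p$, we have

$$v^\top\mathbf H_Ov=\operatorname{Var}_p(Jv). \tag{3}$$

For a fixed architecture, $\mathcal H$ denotes the supremum of $\|\mathbf H_O\|$ over all weights and inputs that satisfy Assumption 2.

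## IV. Path Representation of the Network

Let $\mathbf c=(c_0,\dots,c_L)$ be a sequence of channels, let $\mathbf t=(t_1,\dots,t_N)$ be a sequence of offsets, and let $S=t_1+\dots+t_N$. For an output position $u$, kernels $P_1,\dots,P_L$ and a single filter $P_N$, define the multilinear form

$$\Phi_u(P_1,\dots,P_N)=\sum_{\mathbf c,\mathbf t}\Gamma_u(\mathbf c,\mathbf t)\,x(c_0,u+S)\,P_N(c_L,t_N)\prod_{l\le L}P_l(c_l,c_{l-1},t_l). \tag{4}$$

Here $\Gamma_u\in\{0,1\}$ is the product of the gates along the path, computed at $(\theta,x)$. Then $z_{(c,u)}=\Phi_u(W_1,\dots,W_L,W_N[c])$. More generally,

$$\Phi_u(W_1,\dots,W_L,P_N)=\langle P_N,h_u\rangle,\qquad h_u(c,t):=x^{(L)}(c,u+t)\ge0.$$

Let $\kappa=\kappa_1\cdots\kappa_N$, and let $\mu$ be the probability mass function of $S$ for uniformly random $\mathbf t$. Thus $\kappa\|\mu\|_\infty$ is the largest number of offset sequences with a given sum. Set

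$$Z=R\sqrt\kappa\,\|\mu\|_2\prod_{l\le N}B_l,\qquad \bar Z=R\sqrt{\kappa\|\mu\|_\infty}\prod_{l\le N}B_l .$$

**Lemma 1.** *We have $\bar Z^2\le2^DZ^2$. Under Assumption 2, all logits lie in $[-Z,Z]$. The value $Z$ is attained at output position $0$ when all weights equal $w$ and the input is $x^*(c,s)=R\mu(s)/(\sqrt{C_0}\,\|\mu\|_2)$.*

### A. Hessian Structure

The next lemma preserves cancellations between layers of equal parity. We write $P_l(t)$ for the slice of $P_l$ at offset $t$.

**Lemma 2.** *Let $I\subseteq\{1,\dots,N\}$ consist of indices of one parity, and let $U_l$ have the shape of $P_l$. Put $\xi(\mathbf t)=\|x(\cdot,u+S)\|$ and*

$$\Delta(\mathbf t)=\Big\|\sum_{l\in I}P_1(t_1)\otimes\dots\otimes U_l(t_l)\otimes\dots\otimes P_N(t_N)\Big\|.$$

*Then*

$$\Big|\sum_{l\in I}\Phi_u(P_1,\dots,U_l,\dots,P_N)\Big|\le\sum_{\mathbf t}\xi(\mathbf t)\Delta(\mathbf t),\qquad \sum_{\mathbf t}\xi(\mathbf t)^2\le\kappa\|\mu\|_\infty\|x\|^2 .$$

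Taking a single index and applying Cauchy–Schwarz, we get for $\|x\|\le R$

$$|\Phi_u(P_1,\dots,P_N)|\le\bar Z\prod_{l\le N}\frac{\|P_l\|}{B_l}. \tag{5}$$

Lemma 3 separates the rescaling of the logits from everything else. Lemma 4 sharpens its constant, and Lemma 5 controls the term $\mathbf H_F$, which [1] neglects.

**Lemma 3.** *Under Assumption 1, let $v=(V_1,\dots,V_N)$, $\tau_l=a_l\langle V_l,W_l\rangle$ for $l\le L$, and $\tau=\sum_{l\le L}\tau_l$. Then*

$$\operatorname{Var}_p(Jv-\tau z)\le b\bar Z^2\Big(\|v\|^2-\sum_{l\le L}\tau_l^2B_l^2\Big).$$

**Lemma 4.** *Suppose that Assumption 2 holds and all kernel sides equal $k\ge2$. Then Lemma 3 holds with $(1+O(L^{-1/2}))Z^2$ in place of $\bar Z^2$. The implied constant depends only on $k$.*

**Lemma 5.** *Under Assumption 1, $\|\mathbf H_F\|\le2\bar Z\sum_{l\le N}B_l^{-2}$.*

Appendices A–D contain the proofs.

## V. Convolutions

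### A. Upper bound for 1D and 2D convolutions

The results of this subsection are proved in Appendix E.

**Theorem 1.** *Under Assumption 1, for every input size,*

$$\|\mathbf H_O\|\le b\bar Z^2+A\operatorname{Var}_p(z),\qquad \operatorname{Var}_p(z)\le\min\{\bar Z,\,3\log K\}^2 .$$

The sum over layers, $A$, is multiplied by at most $9\log^2K$. The product of the norms is multiplied only by $b$.

**Corollary 1.** *Let all channel numbers be at most $C$, all kernel sides at most $k$, and all weights at most $w$ in absolute value, where $C,k\ge2$. Put $\rho=\min\{1,(8/(\pi(L+1)))^{D/2}\}$. Then*

$$\|\mathbf H_O\|\le\Big(\frac12+\frac1C\Big)\rho\,\|x\|^2\lambda^{2L}+\frac LC\min\Big\{\rho\,\|x\|^2\lambda^{2L},\ \frac{9\log^2K}{Ck^Dw^2}\Big\}.$$

This is below (2) at every depth, and hence below (1) when the input sides are at least $k$.

We next apply Theorem 1 to the quadratic model of the landscape used in [1], [2]. Let $\mathcal L_n$ be the mean loss on the first $n$ objects, and let $\mathcal Q_n$ be its second-order Taylor polynomial at $\theta^*$.

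**Corollary 2.** *Let $\theta^*$ be stationary for $\mathcal L_n$ and $\mathcal L_{n+1}$. Suppose that for each object $\theta^*$ is regular, Assumption 1 holds, and the loss at $\theta^*$ is at most $M_\ell$. Then, for $\|\theta-\theta^*\|\le r$,*

$$|\mathcal Q_{n+1}(\theta)-\mathcal Q_n(\theta)|\le\frac{M_\ell}{n+1}+\frac{r^2}{2(n+1)}\Big(b\bar Z^2+A\min\{\bar Z,3\log K\}^2+4\bar Z\sum_{l\le N}B_l^{-2}\Big).$$

### B. Exact order of the norm

The following result places no restriction on the depth, the kernel sizes, the number of classes, $w$ or $R$. Its proof is in Appendix F.

**Theorem 2.** *Suppose that the network has one output position and $C_1,\dots,C_L\ge2$. Define*

$$T_1=Z^2\max_{l\le L}a_l,\qquad T_2=Z^2a_N\min\Big\{1,\frac{e^{2Z}}K\Big\},\qquad T_3=A\min\{Z,\log K\}^2 .$$

*Then*

$$\tfrac1{12}(T_1+T_2+T_3)\le\mathcal H\le9\,(T_1+T_2+T_3).$$

The three terms come from the hidden layer with the fewest parameters, from the output layer, and from rescaling.

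### C. Sharp constant for deep networks

Let $C_0=\dots=C_L=C\ge2$ and $C_N\ge2$, and let all kernel sides equal $k\ge2$. Fix $C,k,w,R$, let $L\to\infty$, and put

$$G_L=R^2\lambda^{2L}\Big(\frac{3k^2}{\pi(k^2-1)L}\Big)^{D/2}.$$

**Theorem 3.** *(a) Let $\lambda>1$. The input size and $C_N$ may vary with $L$, provided that $\log K$ grows at most polynomially. If $C$ is even, then*

$$\mathcal H=\Big(\frac12+\frac1C+O(L^{-1/2})\Big)G_L .$$

*If $C$ is odd, the same upper bound holds, and the lower bound holds with constant $\frac12+\frac1C-\frac1{C^2}$. These statements remain true for the supremum of the full Hessian norm $\|\mathbf H\|$ over regular points.*

*(b) Let $\lambda\le1$, with one output position and fixed $K$. Then*

$$\mathcal H=(1+o(1))\,\frac{4\lfloor K/2\rfloor\lceil K/2\rceil}{K^2}\cdot\frac LC\,G_L .$$

The proof is in Appendix G. The power of the depth therefore drops from $1-D/2$ to $-D/2$ as $\lambda$ passes $1$.

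### D. Poolings and fully connected head

A fully connected head is a convolution whose kernel covers the whole feature map, followed by convolutions of side one. Theorems 1 and 2 therefore already include it.

For other modifications, define a *route* as a choice of one offset in every convolution and every pooling window. The proof of the next lemma is in Appendix H.

**Lemma 6.** *Allow strides, dilations, zero padding, and max or average pooling after any ReLU, with the max-pooling selections held fixed like the gates. Let $M$ be the largest number of routes from one output position to one input position. Let $\Pi$ be the product of the numbers of points in the average-pooling windows. Then Theorem 1 holds with $\bar Z=R\sqrt{M/\Pi}\,\prod_lB_l$.*

## VI. Discussion

Our results test the dependence on the architecture proposed in [1]. In the worst case, the exponential dependence on depth is real, and so is the factor $(Cw)^2$ per layer. However, the image size in the base must be replaced by the kernel size $k^D$, and for $\lambda>1$ the remaining factor decreases with depth.

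The lower bounds use specially chosen weights, so they do not predict the curvature of a typical trained network. We report no experiments. Corollary 2 concerns the quadratic models of the losses. For odd $C$, a gap of $1/C^2$ remains in the constant of Theorem 3(a). For strides, padding and pooling we prove only the upper bound.

## VII. Conclusion

We have found the worst-case norm of the outer-product Hessian of ReLU convolutional classifiers with bounded weights. The result is exact up to absolute constants for all hidden widths of at least two, and asymptotically exact for deep networks of constant even width. The main step is that, once rescaling is removed, layers of equal parity add orthogonally.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\mu$ is a product of $D$ one-dimensional mass functions $\nu$, each a convolution of uniform distributions on intervals. A convolution of finite positive log-concave sequences is log-concave [15]. Translate $\nu$ so that its maximum is at $0$. For every integer $s$, log-concavity gives

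$$\nu(0)\nu(2s)\le\nu(s)^2,\qquad \nu(0)\nu(2s+1)\le\nu(s)\nu(s+1).$$

Summing over $s$ and using Cauchy–Schwarz yields $\|\nu\|_\infty\le2\|\nu\|_2^2$. Hence $\bar Z^2\le2^DZ^2$.

Under Assumption 2, formula (4) gives

$$|z_{(c,u)}|\le w^NC_1\cdots C_L\,\kappa\sum_{c_0,s}\mu(s)|x(c_0,u+s)|\le w^NC_1\cdots C_L\,\kappa\sqrt{C_0}\,\|\mu\|_2R=Z.$$

For the stated weights and input, and $u=0$, both inequalities are equalities. ∎

*Proof of Lemma 2.* Fix $\mathbf t$, and regard $|x(c_0,u+S)|$ as the factor of a layer numbered $0$. After summing (4) over $l\in I$, the term indexed by $\mathbf c$ has absolute value at most $|F(\mathbf c)|\,|G(\mathbf c)|$. Here $F$ collects the factors of the odd layers and $G$ those of the even layers. Since $I$ has one parity, the sum over $l\in I$ lies entirely inside $F$ or entirely inside $G$.

The index $c_j$ occurs only in layers $j$ and $j+1$, so it occurs in exactly one odd layer and one even layer. Consequently one of $F,G$ is a tensor product of slices, and the other is a sum of such products over $l\in I$. The norm is multiplicative under tensor products, so $\|F\|\,\|G\|=\xi(\mathbf t)\Delta(\mathbf t)$. Cauchy–Schwarz in $\mathbf c$, followed by summation over $\mathbf t$, proves the first inequality.

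The second follows from $\sum_{\mathbf t}\xi(\mathbf t)^2=\kappa\sum_s\mu(s)\|x(\cdot,u+s)\|^2$. ∎

## Appendix B. Proof of Lemma 3

*Proof.* For $l\le L$ put $U_l=V_l-\tau_lW_l$ and $\eta_l^2=\|V_l\|^2-\tau_l^2B_l^2$. This is nonnegative because $|\tau_l|B_l\le\|V_l\|$. Put $\eta_N=\|V_N\|$ and $y=Jv-\tau z$. By multilinearity,

$$y_{(c,u)}=\sum_{l\le L}\Phi_u(W_1,\dots,U_l,\dots,W_L,W_N[c])+\langle V_N[c],h_u\rangle. \tag{6}$$

*Step 1: one class and one parity.* Fix $(c,u)$, and let $P_l=W_l$ for $l\le L$ and $P_N=W_N[c]$. Let $U_N$ be any filter. Put $\sigma_l=\eta_l/B_l$ for $l\le L$ and $\sigma_N=\|U_N\|/B_N$. We claim that, for $I$ of one parity,

$$\Big|\sum_{l\in I}\Phi_u(P_1,\dots,U_l,\dots,P_N)\Big|\le\bar Z\Big(\sum_{l\in I}\sigma_l^2\Big)^{1/2}. \tag{7}$$

Append one real coordinate to each slice $P_l(t)$, so that the extended array satisfies $\|\tilde P_l\|=B_l$. Extend $V_1,\dots,V_L$ and $U_N$ by zeros, and set $\tilde U_l=\tilde V_l-\tau_l\tilde P_l$ for $l\le L$. Then

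$$\langle\tilde U_l,\tilde P_l\rangle=0\quad(l\le L),\qquad \|\tilde U_l\|=\sigma_lB_l\quad(l\le N).$$

Define $\tilde\Delta$ from the extended arrays as in Lemma 2. The tensor defining $\Delta$ is a subarray of the tensor defining $\tilde\Delta$, so $\Delta\le\tilde\Delta$.

The tensors $\tilde P_1\otimes\dots\otimes\tilde U_l\otimes\dots\otimes\tilde P_N$ are pairwise orthogonal, since one of any two distinct indices is at most $L$. Therefore

$$\sum_{\mathbf t}\tilde\Delta(\mathbf t)^2=\Big(\prod_jB_j^2\Big)\sum_{l\in I}\sigma_l^2 .$$

Lemma 2 and Cauchy–Schwarz now give (7).

*Step 2: two classes.* For any two classes $(c,u)$ and $(c',u')$ there are filters $V',V''$ such that

$$\langle V_N[c],h_u\rangle-\langle V_N[c'],h_{u'}\rangle=\langle V',h_u\rangle-\langle V'',h_{u'}\rangle,\qquad \|V'\|^2+\|V''\|^2\le\eta_N^2 .$$

If $c\ne c'$, take $V_N[c]$ and $V_N[c']$. If $c=c'$, define entrywise, with $0/0=0$,

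$$V'=V_N[c]\,\frac{(h_u-h_{u'})_+}{h_u},\qquad V''=V_N[c]\,\frac{(h_{u'}-h_u)_+}{h_{u'}} .$$

Since $h_u,h_{u'}\ge0$, both fractions lie in $[0,1]$. They have disjoint supports, which gives the norm inequality.

*Step 3: the variance.* Substitute Step 2 into the difference of two coordinates of (6), and split each coordinate by parity. Apply (7) with $U_N=V'$ to the first class and with $U_N=V''$ to the second. Concavity of the square root and $a_N=1/(2B_N^2)$ give

$$\tfrac12|y_{(c,u)}-y_{(c',u')}|\le\bar Z\Big[\Big(\sum_{l\text{ odd}}a_l\eta_l^2\Big)^{1/2}+\Big(\sum_{l\text{ even}}a_l\eta_l^2\Big)^{1/2}\Big]. \tag{8}$$

By Cauchy–Schwarz, the right side is at most $\bar Z\,(b\sum_l\eta_l^2)^{1/2}$. The standard deviation of a random variable is at most half its range, and the lemma follows. ∎

## Appendix C. Proof of Lemma 4

*Proof.* It suffices to improve (7), since Steps 2 and 3 are unchanged. Write $\sigma^2=\sum_{l\in I}\sigma_l^2$, and let $\mathbb E$ denote the average over uniform offsets.

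Under Assumption 2, every slice satisfies $\|P_l(t)\|\le\beta_l:=B_lk^{-D/2}$. We may therefore choose the extension so that $\|\tilde P_l(t)\|=\beta_l$ for every $t$. Put

$$n_l(t)=\|\tilde U_l(t)\|^2/\beta_l^2,\qquad \phi_l(t)=\langle\tilde U_l(t),\tilde P_l(t)\rangle/\beta_l^2 .$$

Then $\mathbb E\phi_l^2\le\mathbb En_l=\sigma_l^2$, and $\mathbb E\phi_l=0$ for $l\le L$. Expanding the square gives $\tilde\Delta^2=\kappa^{-1}\psi\prod_jB_j^2$, where

$$\psi(\mathbf t)=\sum_{l\in I}n_l(t_l)+\sum_{l,j\in I,\ l\ne j}\phi_l(t_l)\phi_j(t_j)\ge0 .$$

Since $\mathbb E[\xi^2/\mu(S)]\le R^2$, Cauchy–Schwarz yields

$$\sum_{\mathbf t}\xi\tilde\Delta=\sqrt\kappa\Big(\prod_jB_j\Big)\mathbb E[\xi\sqrt\psi]\le Z\Big(\frac{\mathbb E[\mu(S)\psi]}{\|\mu\|_2^2}\Big)^{1/2}. \tag{9}$$

Let $\bar t=t-\frac{k-1}2(1,\dots,1)$ be a centered offset, and let

$$g(\zeta)=\mathbb Ee^{i\zeta\cdot\bar t}=\prod_{j=1}^D\frac{\sin(k\zeta_j/2)}{k\sin(\zeta_j/2)} .$$

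All integrals below are over $[-\pi,\pi]^D$ with normalized Lebesgue measure. Fourier inversion and Parseval's identity give

$$\mu(S)=\int g^N\prod_{l\le N}e^{i\zeta\cdot\bar t_l},\qquad \|\mu\|_2^2=\int g^{2N}.$$

Near zero, $\log g=-\frac{k^2-1}{24}|\zeta|^2+O(|\zeta|^4)$. Elsewhere on the cube $|g|<1$, so $|g|\le e^{-\delta|\zeta|^2}$ on the whole cube for some $\delta=\delta(k)>0$. Laplace's method gives

$$\|\mu\|_2^2=(1+O(N^{-1}))\Big(\frac3{\pi(k^2-1)N}\Big)^{D/2}, \tag{10}$$

$$\int g^{2N-2}=(1+O(N^{-1}))\|\mu\|_2^2,\qquad \int g^{2N-2}|\zeta|^{2j}=O(N^{-j})\|\mu\|_2^2\quad(j=1,2). \tag{11}$$

By independence of the offsets, each diagonal term satisfies

$$\mathbb E[\mu(S)n_l]=\int g^{2N-1}\,\mathbb E[n_le^{i\zeta\cdot\bar t_l}]\le\sigma_l^2\int g^{2N-2}.$$

For the other terms write $\mathbb E[\phi_le^{i\zeta\cdot\bar t_l}]=X_l+iY_l$ with $X_l,Y_l$ real. Taking real parts, we get for $l\ne j$

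$$\mathbb E[\mu(S)\phi_l\phi_j]=\int g^{2N-2}(X_lX_j-Y_lY_j).$$

We have $|Y_l|=O(|\zeta|)\sigma_l$ and $|X_N|\le\sigma_N$. For $l\le L$, the zero mean gives $X_l=\mathbb E[\phi_l(\cos(\zeta\cdot\bar t_l)-1)]=O(|\zeta|^2)\sigma_l$. With all sums restricted to $I$, we have $\sum\sigma_l\le\sqrt N\sigma$, and hence

$$\sum_{l\ne j}X_lX_j\le O\big(N|\zeta|^4+\sqrt N|\zeta|^2\big)\sigma^2,\qquad -\sum_{l\ne j}Y_lY_j\le\sum_lY_l^2\le O(|\zeta|^2)\sigma^2 .$$

Integrating against $g^{2N-2}\ge0$ and using (11), we obtain

$$\mathbb E[\mu(S)\psi]\le(1+O(N^{-1/2}))\|\mu\|_2^2\,\sigma^2 .$$

Together with (9), this is the required form of (7). ∎

## Appendix D. Proof of Lemma 5

*Proof.* The second derivative of a logit along $v$ is a sum over ordered pairs $l\ne j$ of values of $\Phi_u$. In each term, arguments $l$ and $j$ are replaced by the corresponding parts of $v$. By (5) and Cauchy–Schwarz,

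$$|v^\top(\nabla^2_\theta z_\alpha)v|\le\bar Z\Big(\sum_l\frac{\|V_l\|}{B_l}\Big)^2\le\bar Z\,\|v\|^2\sum_lB_l^{-2}.$$

Finally, $\sum_\alpha|p_\alpha-\mathbf y_\alpha|\le2$. ∎

## Appendix E. Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Let $\|v\|=1$ and $\omega^2=\sum_{l\le L}\tau_l^2B_l^2\le1$. Then $|\tau|\le\sqrt A\,\omega$. The triangle inequality for standard deviations and Lemma 3 give

$$\sqrt{\operatorname{Var}_p(Jv)}\le\sqrt{1-\omega^2}\,\sqrt{b\bar Z^2}+\omega\sqrt{A\operatorname{Var}_p(z)}\le\sqrt{b\bar Z^2+A\operatorname{Var}_p(z)} .$$

By (3), this proves the first inequality.

By (5), $|z_\alpha|\le\bar Z$, so $\operatorname{Var}_p(z)\le\bar Z^2$. Also, $z_\alpha-\log p_\alpha$ does not depend on $\alpha$, and the classes with $-\log p_\alpha>s$ have total probability at most $Ke^{-s}$. Therefore, for $K\ge2$,

$$\operatorname{Var}_p(z)\le\sum_\alpha p_\alpha\log^2p_\alpha\le\int_0^\infty2s\min\{1,Ke^{-s}\}\,ds=\log^2K+2\log K+2\le9\log^2K.\qquad∎$$

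*Proof of Corollary 1.* Assume $x\ne0$. Assumption 1 holds with $R=\|x\|$, $B_l^2=C^2k^Dw^2$ for $l\le L$, and $B_N^2=Ck^Dw^2$. Since $C\ge2$, we have $a_N\ge a_l$ for all $l$, so

$$bB_N^2=\frac12+\frac1C,\qquad AB_N^2=\frac LC. \tag{12}$$

The count $\kappa\|\mu\|_\infty$ can only grow when all kernel sides are enlarged to $k$. The largest point probability of a sum of $N$ independent uniform variables on $\{0,\dots,k-1\}$ is at most $1/k$. By [16, inequality (5)], it is also less than $\sqrt{8/(\pi N)}/k$.

Hence $\kappa\|\mu\|_\infty\le\rho k^{DL}$ and $\bar Z^2\le\rho\|x\|^2\lambda^{2L}B_N^2$. Substitute this and (12) into Theorem 1. ∎

*Proof of Corollary 2.* We have $\mathcal L_{n+1}-\mathcal L_n=(\ell_{n+1}-\mathcal L_n)/(n+1)$. At $\theta^*$ the numerator has absolute value at most $M_\ell$ and zero gradient.

The outer-product part of its Hessian is a difference of two positive semidefinite matrices. Its norm is at most the larger of their norms, which Theorem 1 bounds. The remaining part has norm at most twice the bound of Lemma 5. ∎

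## Appendix F. Proof of Theorem 2

*Upper bound.* The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. We separate the hidden layers from the output layer.

For the hidden block, $V_N=0$. Then (8) lets us replace $b$ by $2\max_{l\le L}a_l$ in the proof of Theorem 1. By Lemma 1, $\bar Z^2\le4Z^2$ and $|z_\alpha|\le Z$. This block therefore has norm at most $8T_1+9T_3$.

For the output block,

$$\operatorname{Var}_p(Jv)\le\sum_cp_c\langle V_N[c],h_0\rangle^2\le\|h_0\|^2\|V_N\|^2\max_cp_c .$$

By (5), $\|h_0\|^2\le2a_N\bar Z^2$. Also $\max_cp_c\le\min\{1,e^{2Z}/K\}$. This block therefore has norm at most $8T_2$.

For the lower bounds we use the input $x^*$ of Lemma 1. It is strictly positive, because there is one output position.

*The term $T_1$.* Fix $l\le L$ and $0<\varepsilon<1$. For $l\le j\le L$, define orthogonal vectors in $\mathbb R^{C_j}$ by

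$$s_j=(1,-1,\dots,-1),\qquad e_j=\big(1,\tfrac1{C_j-1},\dots,\tfrac1{C_j-1}\big).$$

Choose $s_N\in\{\pm1\}^K$ whose coordinate sum is $0$ or $1$. Let all weights of the layers below $l$ equal $w$, and set

$$W_l(c,c',t)=w\,e_l(c),\qquad W_N(c,c',t)=w\,s_N(c)s_L(c'),$$

$$W_j(c,c',t)=w\big[(1-\varepsilon)s_j(c)s_{j-1}(c')+\varepsilon e_j(c)\big]\qquad(l<j\le L).$$

These weights lie in $[-w,w]$. By induction, for $l\le j\le L$, the value $z^{(j)}(c,u)$ is $e_j(c)$ times a positive function of $u$. Thus all gates are open, all logits are zero, and $p$ is uniform.

Let $v$ have the single nonzero block $V_l(c,c',t)=w\,s_l(c)$, so that $\|v\|^2=1/a_l$. As $\varepsilon\to0$, the product along any path to class $c$ in the expansion of $Jv$ tends to $w^Ns_N(c)$, because the intermediate signs cancel in pairs. Hence $Jv\to Zs_N$. The variance of $s_N$ under the uniform distribution is at least $8/9$, so $\mathcal H\ge\frac89a_lZ^2$. Maximizing over $l$ gives $\mathcal H\ge\frac89T_1$.

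*The term $T_2$.* Let all hidden weights equal $w$. Let the first two output filters be identically $w$ and the others identically $-w$. Then $z=(Z,Z,-Z,\dots,-Z)$, and

$$p_1=p_2=\frac1{2+(K-2)e^{-2Z}}\ge\frac13\min\Big\{1,\frac{e^{2Z}}K\Big\}.$$

Take $V_N[1]=-V_N[2]\equiv w$, with all other entries of $v$ zero. Then $\|v\|^2=1/a_N$ and $\operatorname{Var}_p(Jv)=2p_1Z^2$. So $\mathcal H\ge\frac23T_2$.

*The term $T_3$.* Keep all hidden weights equal to $w$. Constant output filters realize any $z\in[-Z,Z]^K$. For $v=(a_1W_1,\dots,a_LW_L,0)$ we have $Jv=Az$ and $\|v\|^2=A$. Hence

$$\mathcal H\ge A\max_{z\in[-Z,Z]^K}\operatorname{Var}_{\operatorname{softmax}(z)}(z). \tag{13}$$

Let $m=\min\{Z,\log K\}$ and $j=\lceil K/(1+e^m)\rceil$. Take $j$ logits equal to $m$ and the others zero. The variance is $m^2r/(1+r)^2$, where $r=je^m/(K-j)$.

The choice of $j$ gives $r\ge1$. Also $je^m\le K+e^m\le2K$ and $K-j\ge\lfloor K/2\rfloor\ge K/3$, so $r\le6$. The variance is thus at least $6m^2/49$, and $\mathcal H\ge T_3/9$.

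Adding the three estimates gives $T_1+T_2+T_3\le(\frac98+\frac32+9)\mathcal H\le12\mathcal H$. ∎

## Appendix G. Proof of Theorem 3

Identities (12) hold for this architecture, and (10) gives

$$Z^2/B_N^2=R^2\lambda^{2L}k^D\|\mu\|_2^2=(1+O(L^{-1}))\,G_L. \tag{14}$$

*Part (a), upper bound.* Using Lemma 4 in the proof of Theorem 1, we obtain

$$\mathcal H\le(1+O(L^{-1/2}))\,bZ^2+9A\log^2K .$$

Since $\lambda>1$, $Z$ grows exponentially in $L$, while $A\log^2K$ grows at most polynomially. The upper bound follows from (12) and (14).

*Part (a), lower bound.* Put $\varepsilon=\sqrt{(\log K)/Z}$, which is exponentially small. Choose $s\in\{-1,0,1\}^C$ with zero sum and $\vartheta C$ nonzero entries, where $\vartheta=2\lfloor C/2\rfloor/C$. Use the input $x^*$, extended by zeros, and let all hidden weights equal $w$. Set

$$W_N(1,c,t)=w\big(\varepsilon+(1-\varepsilon)s_c\big),\qquad W_N(2,c,t)=w\big(\varepsilon-(1-\varepsilon)s_c\big),$$

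and let the other output filters vanish.

The activations $x^{(L)}(c,u)$ do not depend on $c$. Put $f(u)=w\sum_{c,t}h_u(c,t)$, so that $f(0)=Z$. Then $z_{(1,u)}=z_{(2,u)}=\varepsilon f(u)$, and all other logits are zero.

Let the nonzero parts of $v$ be $V_L(c,c',t)=a_Lw\,s_c$ and $V_N[1]=-V_N[2]\equiv a_Nw$. Then $\|v\|^2=b':=a_N+\vartheta a_L$, and

$$(Jv)_{(1,u)}=-(Jv)_{(2,u)}=\big(a_N+(1-\varepsilon)\vartheta a_L\big)f(u),$$

with all other coordinates zero. By symmetry $Jv$ has mean zero under $p$, so

$$\operatorname{Var}_p(Jv)\ge(1-\varepsilon)^2\,b'^2\,\varepsilon^{-2}\sum_\alpha p_\alpha z_\alpha^2 .$$

The entropy of $p$ is at most $\log K$. Hence

$$\sum_\alpha p_\alpha z_\alpha=\log\sum_\alpha e^{z_\alpha}+\sum_\alpha p_\alpha\log p_\alpha\ge\varepsilon Z-\log K=\varepsilon(1-\varepsilon)Z .$$

Jensen's inequality and (3) now give $\mathcal H\ge(1-\varepsilon)^4b'Z^2$. Since $b'B_N^2=\frac12+\vartheta/C$, formula (14) gives the lower bounds for both even and odd $C$.

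*Part (a), full Hessian.* By Lemmas 1 and 5, $\|\mathbf H_F\|=O(LZ)$ uniformly, which is exponentially smaller than $G_L$.

The point constructed above is regular. Indeed, as long as the hidden weights stay positive, a gate is open exactly when its receptive field meets the support of $x^*$. Both bounds therefore carry over to $\mathbf H$.

*Part (b).* By (14), $Z\to0$. For $z\in[-Z,Z]^K$ we have $e^{-2Z}\le Kp_\alpha\le e^{2Z}$. Since $\operatorname{Var}_p(z)=\min_m\sum_\alpha p_\alpha(z_\alpha-m)^2$, this variance is within a factor $e^{2Z}$ of the variance under the uniform distribution.

The latter is convex in $z$, so its maximum over the cube is attained at a vertex. The maximum equals $\gamma Z^2$, where $\gamma=4\lfloor K/2\rfloor\lceil K/2\rceil/K^2$. Theorem 1, Lemma 1 and (13) give

$$e^{-2Z}\gamma AZ^2\le\mathcal H\le4bZ^2+e^{2Z}\gamma AZ^2 .$$

Since $b/A\to0$, the claim follows from (12) and (14). ∎

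## Appendix H. Proof of Lemma 6

*Proof.* Fix an output position. Let $\mathbf r$ list the pooling offsets of a route, and let $e(\mathbf t,\mathbf r)$ be the input position where it ends. Routes that enter the padding are discarded. Formula (4) holds with $\Gamma_u(\mathbf c,\mathbf t)\,x(c_0,u+S)$ replaced by

$$X(\mathbf c,\mathbf t)=\sum_{\mathbf r}\Gamma(\mathbf c,\mathbf t,\mathbf r)\,x(c_0,e(\mathbf t,\mathbf r)),$$

where $\Gamma$ is the product of the gates and the pooling coefficients.

Each pooling output is a convex combination of the entries in its window. Hence $\sum_{\mathbf r}\Gamma\le1$ and $0\le\Gamma\le1/\Pi$. By Cauchy–Schwarz,

$$X(\mathbf c,\mathbf t)^2\le\chi(c_0,\mathbf t)^2:=\frac1\Pi\sum_{\mathbf r}x(c_0,e(\mathbf t,\mathbf r))^2,\qquad \sum_{c_0,\mathbf t}\chi(c_0,\mathbf t)^2\le\frac M\Pi R^2 .$$

The proof of Lemma 2 applies with $\chi$ as the factor of layer $0$ and with $\xi(\mathbf t)=\|\chi(\cdot,\mathbf t)\|$. The inputs of the last layer are still nonnegative. The proofs of Lemma 3 and Theorem 1 use only these two facts and multilinearity, so they hold with the stated $\bar Z$. ∎
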